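# Limits of Uniform Zero-Identification from Noisy 1-Bit Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Part 1 of the Noisy-Sudocodes algorithm of Ma, Baron and Needell discards the coefficients of a sparse signal that appear to be zero, using one bit per measurement. We ask how many measurements $M$ this step needs if it must never discard a coefficient larger than $A\epsilon$, for any $K$-sparse signal in $\mathbb R^N$ and any noise with entries at most $\epsilon$ in magnitude. For every matrix with entries in $[-1,1]$, every saturating quantizer and every such rule, we show that if $M<cK^2/(A^2\ln^3N)$, then on some signal fewer than $4M$ coefficients are discarded. Conversely, for $A$ between an absolute constant and $K^{1/4}$, we construct a binary matrix with $O(K^2A^{-2}\ln^2N)$ rows and a fast rule that always retains at most $3K$ coefficients. Neither the rule nor the matrix of Noisy-Sudocodes attains this order. When $N\ge K^2$, and up to logarithmic factors, discarding half of the coefficients takes $K^2$ measurements with a column-wise rule, and $K^2/A$ with an i.i.d. Bernoulli matrix and the best rule ($10\le A\le K$). For $K^{1/4}<A\ll K$, our construction still improves on Bernoulli matrices, but we do not prove that it is optimal.

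## I. Introduction

Compressed sensing (CS) reconstructs a signal $\mathbf x\in\mathbb R^N$ with at most $K$ nonzero coefficients from $M<N$ noisy measurements. In two-part reconstruction [1], a fast Part 1 declares most coefficients to be zero, and a slower Part 2 estimates the rest. A coefficient that Part 1 discards cannot be restored later. It is therefore important to know how large a discarded coefficient can be.

**Prior art:** Ma, Baron and Needell [1] extended Sudocodes [2] to noisy measurements. Their Part 1 uses a sparse Bernoulli matrix, records whether each measurement has magnitude at most $\epsilon$, and discards a coefficient that appears in sufficiently many small measurements. They analyze this step for random signals and Gaussian noise. They assume that nonzero coefficients are unlikely to cancel, and note that the method would have to change otherwise.

Uniform guarantees, which hold for all signals at once, are well understood when either cancellation or quantization is absent. For nonnegative signals, list-disjunct matrices with $O(K\ln(N/K))$ rows leave $O(K)$ candidates [3]. For unquantized measurements, dense sign matrices of the same size give an error proportional to the noise level [4].

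For signed signals and noiseless 1-bit measurements, Acharya et al. [5] showed that exact support recovery takes $K^2$ measurements, up to logarithmic factors. Flodin et al. [6] proposed recovering a superset of the support instead. Matsumoto et al. [7] found supersets of size $O(K)$ with $O(K^{3/2}\ln(N/K))$ noiseless measurements, and their lower bound for this task is nearly linear in $K$. Faster decoders for exact and approximate support recovery appear in [8].

Two related lower bounds concern Gaussian matrices. Bansal et al. [9] treat exact support recovery from signs under a bound on the dynamic range. Chen et al. [10] show that uniform entrywise recovery from unquantized measurements needs order $K^2$ rows, with the noise measured by $\|\Phi^T\mathbf z\|_\infty$. These bounds do not cover designed matrices or large candidate sets.

**Contributions:** We study zero-identification when cancellation, bounded noise and quantization are all present. A scheme has *margin* $A$ if it never discards a coefficient larger than $A$ times the noise bound. The table summarizes our results. It assumes that $N\ge K^2$ and that the allowed number of retained coefficients is between $3K$ and $N/2$. Logarithmic factors in $N$ are omitted, and $C$ is an absolute constant.

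| Class of schemes | Necessary | Sufficient |
|---|---|---|
| Column-wise rule, any matrix | $K^2$ for every $A$ | $K^2$ for $A\ge2$ |
| I.i.d. Bernoulli matrix, any rule | $K^2/A$ | $K^2/A$ for $10\le A\le K$ |
| Any matrix with entries in $[-1,1]$, any rule | $K^2/A^2$ | $K^2/A^2$ for $C\le A\le K^{1/4}$; $K^{5/3}/A^{2/3}$ for $K^{1/4}\le A\le K$ |

The last row is the main result. For $C\le A\le K^{1/4}$, it shows that Part 1 has an all-or-nothing behavior. A polylogarithmic increase in $M$ takes the guaranteed number of discarded coefficients from fewer than $4M$ to at least $N-3K$. The optimal order is attained by a matrix with a block structure, which saves a factor of $A$ over i.i.d. Bernoulli matrices of any density. To our knowledge, neither a polynomially superlinear lower bound for such large candidate sets nor this separation was known.

Several of our tools come from earlier work.

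- Large coefficients are used to mask measurements in [5], [9], and our sparsification step is Maurey's empirical method [11].
- Algorithm 1 adapts Viderman's procedure for locating errors in expander codes [12]. Its analysis uses the $\ell_1$ arguments of Berinde et al. [13].
- Subsampled measurements are used to estimate the tail of a signal in [14]. Bounds on single coefficients in terms of an $\ell_1$ tail are studied in [15].

**Organization:** Section II gives the model and our algorithms. Section III presents the general lower bound and analyzes the construction. Section IV applies these ideas to the rule and the matrix of Noisy-Sudocodes, and Section V concludes. Proofs are in the appendices.

## II. Uniform Zero-Identification

### A. Problem setting

Let $3\le K\le N$ and $[N]=\{1,\dots,N\}$. Part 1 observes
$$y_i=Q_i\big((\Phi\mathbf x)_i+z_i\big),\quad i\in[M],\qquad\text{where }\|\mathbf x\|_0\le K,\ \ \|\mathbf z\|_\infty\le\epsilon .$$
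Our constructions use the *magnitude quantizer* of [1], which reports a measurement as *small* if its magnitude is at most $\epsilon$, and as *large* otherwise. Our lower bounds allow any *saturating* quantizers. This means that, for some $\beta$, each $Q_i$ is constant on $(-\infty,-\beta]$ and on $[\beta,\infty)$. Examples include the sign quantizer, every quantizer with finitely many thresholds, and clipping.

A *rule* maps $\mathbf y$ to a set $T\subseteq[N]$ of retained indices and discards the others. The scheme has **margin** $A<\infty$ if $\|\mathbf x_{T^c}\|_\infty\le A\epsilon$ for all admissible $\mathbf x$ and $\mathbf z$. Its **residual size** $\widetilde N$ is the largest value of $|T|$ over these inputs.

Some normalization of $\Phi$ is needed, because scaling up $\Phi$ reduces the effect of the noise. We require entries in $[-1,1]$, which covers the binary matrices of [1] after rescaling. The proofs and lemmas take $\epsilon=1$, without loss of generality.

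We write $\Omega_j$ for the support of column $j$, and $\Omega(U)=\bigcup_{j\in U}\Omega_j$. A rule is *column-wise* if its decision about $j$ depends only on $(y_i)_{i\in\Omega_j}$. The counting rule of [1] is column-wise. The letters $c,C,C_1,\dots$ denote positive absolute constants.

Two elementary facts will be useful.

- **(F1)** If $\widetilde N<N$, then $A\ge1$. Indeed, $\mathbf x=\mathbf e_j$ with $\mathbf z=-\Phi\mathbf e_j$ gives the same output as $\mathbf x=\mathbf z=0$.
- **(F2)** If $M<K$, then at most $M$ indices are discarded at $\mathbf x=\mathbf z=0$. Indeed, fix at most $M$ columns that span all the others. Every other index lies in the support of a $K$-sparse null vector, which can be scaled arbitrarily.

### B. Guarded-Sudocodes algorithm

A measurement can be small because a large coefficient is cancelled by others. We protect against this in two ways. First, we stop counting a small measurement once it involves a retained coefficient.

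> **Algorithm 1 (iterated counting).**
> *Inputs:* a binary matrix $\Psi$, its quantized measurements, and a parameter $w$.
> 1. Set $T=\emptyset$. A row is *clean* if its measurement is small and it contains no index of the current set $T$.
> 2. While some $j\notin T$ lies in fewer than $w/2$ clean rows, add $j$ to $T$.
>
> *Output:* $T$.

A large coefficient can still be cancelled by many coefficients that are each below the noise level. Our second measure is to measure blocks of coefficients separately. The cancelling coefficients must then lie in the same block as the large one. Additional *guard* rows, which are comparatively dense within the block, detect their combined energy.

The construction has an integer parameter $1\le h\le K$. It uses $r$ partitions of $[N]$ into blocks and two binary matrices $G$ and $\Psi$, all specified in Section III-B. Let $\mathbf x_B$ denote $\mathbf x$ with its entries outside $B$ set to zero. For every block $B$ of every partition, we take the noisy quantized measurements of $G\mathbf x_B$ and $\Psi\mathbf x_B$. All measurements are nonadaptive.

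> **Algorithm 2 (Guarded-Sudocodes).**
> 1. Call a block *quiet* if at least $3/4$ of its guard measurements $G\mathbf x_B$ are small.
> 2. In each quiet block $B$, run Algorithm 1 on the columns of $\Psi$ indexed by $B$. Give one vote to every index that it discards.
> 3. Discard the indices that have at least $r/4$ votes.
>
> *Output:* the set $T$ of remaining indices.

Each row ceases to be clean at most once. By maintaining a counter for each column, both algorithms run in time linear in the number of rows and nonzero entries of the matrix.

## III. Analysis of Zero-Identification

### A. Lower bound for arbitrary matrices

**Masking:** Let $S\subseteq[N]$ with $|S|\le K/2$. Call a row *live* if it is outside $\Omega(S)$. We say that $j$ is *hidden by $S$* if there is a *witness* $\mathbf v$ with
$$\|\mathbf v\|_0\le K/2,\qquad |v_j|>A,\qquad |(\Phi\mathbf v)_i|\le1\ \text{ for every live row }i. \tag{1}$$

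**Lemma 1:** For saturating quantizers and a rule with margin $A$, there is a signal supported on $S$ on which the rule, with $\mathbf z=0$, retains every index hidden by $S$. For a column-wise rule, it suffices that the last condition in (1) hold on the live rows in $\Omega_j$.

**Sparse near-dependencies:** The next lemma supplies witnesses when the rows have small energy.

**Lemma 2:** Let $\Psi$ have at most $M$ rows, $n\ge4M$ columns, and entries in $[-1,1]$. Suppose that each row has squared norm at most $\rho n$. Let $k\ge1$ be an integer and $\lambda=\ln(4M)$. For at least $n/2$ indices $j$, there is a vector $\mathbf v$ with $v_j=1$, $\|\mathbf v\|_0\le k+1$, $\|\mathbf v\|_1\le3\sqrt M$, and
$$\|\Psi\mathbf v\|_\infty\le4\sqrt{\rho M\lambda/k}+2\lambda\sqrt M/k .$$

Together, these lemmas give our general bound.

**Theorem 1:** Let $\Phi\in[-1,1]^{M\times N}$ and let the quantizers be saturating. If a rule has margin $A$ and always discards at least $D\ge4M$ coefficients, then
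$$A\ \ge\ \frac{K}{46\ln(4M)\sqrt{M\log_2(2N/D)}} .$$

Appendix A contains the proofs. The idea is that about $K$ random large coefficients saturate all rows whose density is well above $1/K$. On the remaining rows, Lemma 2 hides half of the indices. Repeating this on the indices not yet hidden leaves fewer than $D$ of them.

The bound does not depend on exponentially large amplitudes. Suppose that $K\le M$ and that each quantizer is piecewise constant with at most $L\ge1$ thresholds. Appendix A shows that Theorem 1 then holds even if the guarantees are required only for $\|\mathbf x\|_2\le5LMK^{3/2}\epsilon$.

### B. Analysis of Guarded-Sudocodes

**Iterated counting:** For a set $U$ of columns, let $e(U)=\sum_{j\in U}|\Omega_j|-|\Omega(U)|$. If $U$ is listed in any order, $e(U)$ counts the nonzero entries that fall in a row already met by an earlier column.

**Lemma 3:** Let $b\ge1$ be an integer and $p=1/(50b)$. Let $\Psi\in\{0,1\}^{m\times N}$ have i.i.d. Bernoulli$(p)$ entries, with $w=mp\ge1000\ln N$. With probability at least $1-1/N$:

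1. every column has between $0.9w$ and $1.1w$ ones;
2. every set $U$ of $u$ columns satisfies $e(U)\le uw\delta_u$, where $\delta_u=up+5(\ln N)/w$.

We call a matrix with these properties, or any column submatrix of it, *$(b,w)$-good*. Note that $\delta_u\le0.05$ for $u\le2b$.

**Lemma 4:** Run Algorithm 1 on a $(b,w)$-good matrix, with any signal $\mathbf x$ and $\|\mathbf z\|_\infty\le1$.

(i) If $\mathbf x$ has support $S$ with $|S|\le b$, then $|T\setminus S|\le|S|/7$.

(ii) Suppose that at most $b$ entries of $\mathbf x$ exceed 1 in magnitude. Put $\nu=\sum_l\min\{|x_l|,1\}$ and $\Delta=150\nu(\ln N)/w$. Then
$$\|\mathbf x_{T^c}\|_\infty\le6+\frac{2\nu}{b}+\Delta,\qquad \|\mathbf x_{T^c}\|_2\le7\sqrt\nu+\frac{2\nu}{\sqrt b}+2\Delta .$$

Both lemmas are proved in Appendix B. Part (ii) does not require the total sparsity to be at most $b$. This matters because all $K$ nonzero coefficients may lie in one block.

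**Guards and partitions:** Sparsity alone gives only $\nu\le K$. In a quiet block, the guard rows reduce this bound to $O(\sqrt{hK})$.

**Lemma 5:** There is an absolute constant $C_1\ge1$ with the following property. For every integer $1\le h\le K$, there is a binary matrix $G$ with $O(K\ln N)$ rows such that, for all $K$-sparse $\mathbf x$ and $\|\mathbf z\|_\infty\le1$:

(i) if $\|\mathbf x\|_0\le h$, then at least $3/4$ of the measurements are small;

(ii) if at least $3/4$ of the measurements are small, then $\sum_l\min\{x_l^2,1\}\le C_1h$.

Call a block *crowded* if it contains more than $h$ indices of the support.

**Lemma 6:** Let $J=\lceil16K/h\rceil$ and $r=\lceil2\log_2(eN/K)\rceil+1$. There are $r$ partitions of $[N]$ into $J$ possibly empty blocks with the following property. For every support $S$ with $|S|\le K$, there is a set $W\supseteq S$ with $|W|\le2K$ such that each $j\notin W$ lies in a crowded block in fewer than $r/2$ partitions.

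Algorithm 2 uses these partitions, the matrix $G$ of Lemma 5, and a $(b,w)$-good matrix $\Psi$ with
$$b=\big\lceil\max\{C_1h,\sqrt K\}\big\rceil,\qquad m=\big\lceil5\cdot10^4(C_1+1)K\ln N\big\rceil,\qquad w=\frac m{50b}. \tag{2}$$
Since $b\le(C_1+1)K$, we have $w\ge1000\ln N$, so $\Psi$ exists by Lemma 3.

**Theorem 2:** There are absolute constants $C_2,C_3$ such that, for every $C_2\le A\le K$, there is a binary matrix with
$$M\le C_3\max\Big\{\frac{K^2}{A^2},\frac{K^{5/3}}{A^{2/3}}\Big\}\ln N\,\ln\frac{eN}K$$
rows on which Algorithm 2, with the magnitude quantizer, has margin $A$ and residual size at most $3K$. Moreover, $\|\mathbf x_{T^c}\|_2\le(18\sqrt K+A)\epsilon$ for all admissible inputs.

Appendix C proves Lemmas 5 and 6 and Theorem 2. When $h\le\sqrt K$, there are about $K/h$ blocks per partition, each block costs about $K\ln N$ measurements, and the margin is about $\sqrt h$.

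### C. Trade-off between measurements and margin

Let $M^*$ be the least number of measurements that achieves margin $A$ and residual size at most $\widetilde N$. The minimum is over all matrices with entries in $[-1,1]$, all saturating quantizers and all rules.

**Corollary 1:** If $\max\{2,C_2\}\le A\le K^{1/4}$ and $3K\le\widetilde N\le N/2$, then
$$\min\Big\{\frac N8,\ \frac{K^2}{4232\,A^2\ln^2N}\Big\}\ \le\ M^*\ \le\ \min\Big\{N,\ C_3\frac{K^2}{A^2}\ln N\,\ln\frac{eN}K\Big\}.$$

For the lower bound, apply Theorem 1 with $D=N/2$ when $M<N/8$. For the upper bound, use Theorem 2 or the identity matrix, which has margin 2. Taking $D=4M$ in Theorem 1 gives the statement in the abstract.

The matrices of [1] have row density of order $1/K$ when the density parameter $d$ there is constant. For such sparse rows, finer quantization cannot improve the order in Corollary 1. Suppose that every row has squared norm at most $N/K$, that $N\ge4M$, and that $\widetilde N<N/2$. Apply Lemma 2 with $\rho=1/K$ and $k=K-1$, and compare with the input $\mathbf x=\mathbf z=0$. This gives $A\ge K/(10\sqrt M\ln(4M))$ even for unquantized measurements.

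## IV. Application to Noisy-Sudocodes

### A. Column-wise rules

A rule that examines each column separately cannot trade margin for measurements.

**Theorem 3:** Let $\Phi$ be any real matrix and let the quantizers be saturating. If a column-wise rule has a finite margin and residual size at most $N/2$, then
$$M\ge\min\{N/4,\ K(K-2)/16\}.$$

The proof is in Appendix D. The bound is attained, up to a logarithmic factor, by the counting rule of [1], through the argument for robust union-free families in [5]. Take a $(K,w)$-good matrix with $w\ge1000K\ln N$, which needs $O(K^2\ln N)$ rows. Discard the indices that lie in at least $w/2$ small measurements. Any column shares at most $2Kw\delta_2\le0.09w$ rows with $K$ other columns. Hence every zero coefficient is discarded, and every coefficient larger than $2\epsilon$ is retained.

### B. Bernoulli matrices

We now keep the matrix ensemble of [1] and allow any rule.

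**Theorem 4:** Let $\Phi\in\{0,1\}^{M\times N}$ have i.i.d. Bernoulli$(p)$ entries.

(i) Let $10\le A\le K$, $p=1/(50K)$ and $M\ge5\cdot10^4K^2(\ln N)/A$. With probability at least $1-1/N$, Algorithm 1 with $w=Mp$ and the magnitude quantizer has margin $A$ and residual size at most $8K/7$.

(ii) Let $N\ge K^2$ and let $p\in[0,1]$ be arbitrary. With probability at least $1-1/M$, every choice of saturating quantizers and rule with margin $A$ and residual size at most $N/2$ satisfies
$$A\ge\frac{K^2}{2600\,M\ln^2(4M)} .$$

Part (i) follows from Lemmas 3 and 4 with $b=K$, because $\nu\le K$ and $\Delta\le0.15A$. Part (ii) is proved in Appendix D.

Taking $A=K$ and letting $\epsilon\to0$ in part (i) shows that $O(K\ln N)$ measurements retain the whole support when there is no noise. Thus noise is essential to Theorem 1, as are cancellation and, for dense matrices, quantization.

### C. False-alarm energy

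In [1], the discarded nonzero coefficients are called false alarms, and their energy $\|\mathbf x_{T^c}\|_2^2$ acts as additional noise in Part 2. A natural target is $O(K\epsilon^2)$, the energy of $K$ coefficients at the noise level.

For large $K$, Theorem 2 with $A=\sqrt K$ meets this target uniformly with $O(K^{4/3}\ln^2N)$ measurements. Any scheme that meets the target has margin $O(\sqrt K)$. If $N\ge K^2$ and $\widetilde N\le N/2$, Theorems 3 and 4 therefore show that column-wise rules need order $K^2$ measurements, and that Bernoulli matrices need order $K^{3/2}/\ln^2K$.

## V. Conclusion

Under bounded noise and for matrices with bounded entries, we determined the cost of uniform zero-identification up to logarithmic factors, for margins from a constant to $K^{1/4}$. The cost is $\min\{N,K^2/A^2\}$. When $N\ge K^2$, attaining it requires changing both the column-wise rule and the Bernoulli matrix of Noisy-Sudocodes. These worst-case results do not conflict with the average-case analysis of [1].

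For $K^{1/4}<A\ll K$, a polynomial gap remains between Theorems 1 and 2. In particular, we do not know whether a false-alarm energy of $O(K\epsilon^2)$ can be guaranteed with a nearly linear number of measurements.

## Appendix A: Proofs of Lemmas 1 and 2 and Theorem 1

We use the following standard bounds [16], [17]. Let $X$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$. Then
$$\mathbb P(X\le\mu/2)\le e^{-\mu/8},\qquad \mathbb P(|X-\mu|\ge0.1\mu)\le2e^{-\mu/300},\qquad \mathbb P(X\ge t)\le2^{-t}\ \ (t\ge6\mu). \tag{3}$$
Bernstein's inequality applies to an average of $k$ i.i.d. variables that have variance at most $V$ and lie within $a$ of their mean. The average deviates from its mean by more than $\sqrt{2V\lambda/k}+2a\lambda/(3k)$ with probability at most $2e^{-\lambda}$.

**Proof of Lemma 1.** Fix one witness for each hidden index. A generic vector supported on $S$ has a nonzero measurement in every row of $\Omega(S)$. Let $\mathbf x^0$ be a multiple of it so large that, in these rows, $|(\Phi\mathbf x^0)_i|>\beta+\|\Phi\mathbf v\|_\infty$ for all the chosen witnesses $\mathbf v$.

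Let $\mathbf v$ be the witness for $j$. After changing its sign if necessary, $|x_j^0+v_j|>A$. The signal $\mathbf x^0+\mathbf v$ is $K$-sparse. Set $z_i=-(\Phi\mathbf v)_i$ on live rows and $z_i=0$ elsewhere. The output is then the same as for $\mathbf x^0$ without noise, so $j$ is retained on that output. For a column-wise rule, only the rows in $\Omega_j$ need to agree, and we set $z_i=0$ outside $\Omega_j$. ∎

**Proof of Lemma 2.** Let $P$ be the orthogonal projection onto the row space of $\Psi$. Its trace is at most $M$, so at least $n/2$ indices satisfy $P_{jj}\le2M/n\le1/2$. For such a $j$, put
$$\mathbf u=-\frac{P\mathbf e_j-P_{jj}\mathbf e_j}{1-P_{jj}} .$$
Then $u_j=0$, $\Psi(\mathbf e_j+\mathbf u)=0$, and $\|\mathbf u\|_2^2=P_{jj}/(1-P_{jj})\le4M/n$. If $\mathbf u=0$, take $\mathbf v=\mathbf e_j$.

Otherwise, draw $l_1,\dots,l_k$ independently with probabilities
$$\pi_l=\frac12\Big(\frac{u_l^2}{\|\mathbf u\|_2^2}+\frac1n\Big),\qquad\text{and set}\qquad \mathbf v=\mathbf e_j+\frac1k\sum_{t=1}^k\frac{u_{l_t}}{\pi_{l_t}}\mathbf e_{l_t}.$$
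By the inequality of arithmetic and geometric means, $|u_l|/\pi_l\le\sqrt n\|\mathbf u\|_2\le2\sqrt M$. Hence $v_j=1$, $\|\mathbf v\|_0\le k+1$ and $\|\mathbf v\|_1\le3\sqrt M$.

For row $i$, the variable $X=\Psi_{il}u_l/\pi_l$, with $l\sim\pi$, has mean $-\Psi_{ij}$ and lies within $3\sqrt M$ of it. Also,
$$\mathbb EX^2\le2\|\mathbf u\|_2^2\sum_l\Psi_{il}^2\le8\rho M .$$
The entry $(\Psi\mathbf v)_i$ is the deviation of an average of $k$ copies of $X$ from its mean. By Bernstein's inequality, the claimed bound fails in some row with probability at most $2Me^{-\lambda}=1/2$. ∎

**Proof of Theorem 1.** Let $\lambda=\ln(4M)$, $R=\lfloor\log_2(N/D)\rfloor+1$ and $A_0=K/(46\lambda\sqrt{MR})$. Since $R\le\log_2(2N/D)$, it suffices to prove $A\ge A_0$. Suppose that $A<A_0$. By (F1), $K>46$, so $k=\lfloor K/2\rfloor-1\ge K/3$. By (F2), $K\le M$.

Start with $S=\emptyset$ and $Z=[N]$. We maintain the property that every index outside $Z$ is hidden by $S$. Enlarging $S$ preserves all witnesses. While $n=|Z|\ge D$, perform the following round.

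Put $\rho=32\lambda R/K$, and call row $i$ *heavy* if $\sum_{l\in Z}\Phi_{il}^2>\rho n$. Form $S'\subseteq Z$ by including each index independently with probability $K/(4Rn)$, which is at most 1 because $n\ge4M\ge K$. By Markov's inequality, $|S'|\le K/(2R)$ with probability at least $1/2$. For a heavy row, $\sum_{l\in S'}\Phi_{il}^2$ has mean greater than $8\lambda$. By (3), it is less than 1 with probability at most $1/(4M)$.

We can therefore choose $S'$ with $|S'|\le K/(2R)$ and
$$\sum_{l\in S'}\Phi_{il}^2\ge1\quad\text{for every heavy row }i. \tag{4}$$
Add $S'$ to $S$. No heavy row is now live.

Apply Lemma 2 to the columns in $Z$ and the rows that are not heavy. For at least $n/2$ indices $j\in Z$, we obtain a vector $\mathbf v$ with $v_j=1$ and $\|\mathbf v\|_0\le K/2$ that satisfies, on these rows,
$$|(\Phi\mathbf v)_i|\le(4\sqrt{96}+6)\frac{\lambda\sqrt{MR}}K\le\frac1{A_0}.$$
Thus $A_0\mathbf v$ is a witness for $j$. Remove these indices from $Z$.

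Each round at least halves $|Z|$. After at most $R$ rounds, $|Z|<D$ and $|S|\le K/2$. By Lemma 1, the rule discards fewer than $D$ indices on some signal, which is a contradiction. ∎

**Bounded amplitudes.** The witnesses above satisfy $\|A_0\mathbf v\|_1\le K$. By (4), they have measurements of magnitude at most 1 in every row with $\sum_{l\in S}\Phi_{il}^2<1$.

Take $\mathbf x^0=4KLM\,\mathbf g$, where $\mathbf g$ is standard Gaussian on $S$. In a row with $\sum_{l\in S}\Phi_{il}^2\ge1$, the value $(\Phi\mathbf x^0)_i$ is within $K$ of a given threshold with probability at most $1/(4LM)$. Moreover, $\|\mathbf g\|_2\le\sqrt K$ with probability at least $1/2$. So for some $\mathbf x^0$ of norm at most $4LMK^{3/2}$, adding a witness changes no output in these rows. In the other rows, the noise cancels the witness as in Lemma 1. All signals used have norm at most $5LMK^{3/2}$.

## Appendix B: Proofs of Lemmas 3 and 4

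**Proof of Lemma 3.** By (3), property 1 fails with probability at most $2Ne^{-w/300}\le2N^{-2.3}$.

For a fixed set $U$ of size $u$, we have $e(U)=\sum_i(X_i-1)_+$, where the $X_i$ are independent Binomial$(u,p)$ variables. Now
$$\mathbb E\,2^{(X_i-1)_+}=\tfrac12\big((1+p)^u+(1-p)^u\big)\le\cosh(up)\le e^{u^2p^2/2}.$$
Therefore
$$\mathbb P\big(e(U)>wu^2p+5u\ln N\big)\le e^{wu^2p/2}\,2^{-wu^2p-5u\ln N}\le N^{-3.4u}.$$
Summing over all nonempty $U$ gives at most $2N^{-2.3}$. Finally, $4N^{-2.3}\le1/N$ for $N\ge3$. ∎

**Proof of Lemma 4(i).** Every large measurement lies in $\Omega(S)$. So when an index outside $S$ is added to $T$, more than $0.4w$ of its rows meet $S$ or an index added earlier. If $S$ is empty, nothing is added.

Otherwise, let $t=\min\{|T\setminus S|,|S|\}$, and let $U$ consist of $S$ and the first $t$ indices added outside $S$. Since $|U|\le2b$,
$$0.4wt\le e(U)\le0.05w(|S|+t).$$
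Hence $t\le|S|/7<|S|$, which forces $t=|T\setminus S|$. ∎

**Proof of Lemma 4(ii).** Put $\mathbf v=\mathbf x_{T^c}$. At termination, every discarded index lies in at least $w/2$ clean rows. In a clean row, $|(\Psi\mathbf v)_i|=|(\Psi\mathbf x)_i|\le2$.

List the discarded indices as $j_1,j_2,\dots$ in order of nonincreasing magnitude, and put $a_s=|x_{j_s}|$. Fix $1\le t\le\min\{b,|T^c|\}$ and let $H=\{j_1,\dots,j_t\}$. Let $c_s$ be the number of rows of $j_s$ that contain an earlier index of the list. For $s\le t$,
$$c_1+\dots+c_s=e(\{j_1,\dots,j_s\})\le0.05ws.$$
Summation by parts gives $\sum_{s\le t}c_sa_s\le0.05w\|\mathbf v_H\|_1$.

Consider a clean row that meets $H$. The magnitude of its first listed coefficient is at most 2 plus the sum of the other magnitudes in that row. There are at most $1.1wt$ such rows, and $j_s$ is first in at least $w/2-c_s$ of them. Summing over these rows gives
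$$0.45w\|\mathbf v_H\|_1\le2.2wt+0.05w\|\mathbf v_H\|_1+E,\qquad E=\sum_{l\notin H}|v_l|\,|\Omega_l\cap\Omega(H)| .$$
Equivalently,
$$\|\mathbf v_H\|_1\le5.5t+2.5E/w. \tag{5}$$

We use (5) twice. First, let $t_0\le\min\{b,\nu\}$ be the number of entries of $\mathbf v$ that exceed 1 in magnitude. If $t_0\ge1$, take $t=t_0$ and use $E\le1.1w\|\mathbf v_{H^c}\|_1$ to obtain
$$\|\mathbf v\|_1\le5.5\big(t_0+\|\mathbf v_{H^c}\|_1\big)\le6\nu .$$
The bound $\|\mathbf v\|_1\le6\nu$ also holds if $t_0=0$.

Second, for general $t$, split the list into consecutive groups $H_0=H,H_1,H_2,\dots$ of size $t$, the last possibly smaller. For $g\ge1$,
$$\sum_{l\in H_g}|\Omega_l\cap\Omega(H)|\le e(H\cup H_g)\le2tw\delta_{2t},$$
and each magnitude in $H_g$ is at most $\|\mathbf v_{H_{g-1}}\|_1/t$. Hence $E\le2w\delta_{2t}\|\mathbf v\|_1\le12w\delta_{2t}\nu$. Since $ta_t\le\|\mathbf v_H\|_1$, inequality (5) gives
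$$a_t\le5.5+\frac{30\delta_{2t}\nu}t\le6+\frac{2\nu}b+\frac\Delta t .$$

The case $t=1$ is the first claim. The $t_0$ largest entries have Euclidean norm at most $6\sqrt\nu+2\nu/\sqrt b+2\Delta$. The other entries have Euclidean norm at most $\sqrt\nu$. This proves the second claim. ∎

## Appendix C: Proofs of Lemmas 5 and 6 and Theorem 2

We use two published inequalities.

**Vapnik–Chervonenkis inequality** [18, Thm. 12.5]. Suppose that a class of events cuts out at most $\Pi$ subsets of any $n$ points. Then the frequencies of all its events in $n$ independent samples are within $t$ of their probabilities, except with probability at most $8\Pi e^{-nt^2/32}$.

**Kolmogorov–Rogozin inequality** [19]. Put $\mathcal Q(X,\tau)=\sup_a\mathbb P(a\le X\le a+\tau)$. For independent $X_l$ and $0<\tau_l\le\tau$,
$$\mathcal Q\Big(\sum_lX_l,\tau\Big)\le C\tau\Big(\sum_l\tau_l^2\big(1-\mathcal Q(X_l,\tau_l)\big)\Big)^{-1/2}.$$

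**Proof of Lemma 5.** Let $G$ have $n$ rows with i.i.d. Bernoulli$(1/(8h))$ entries. For $K$-sparse $\mathbf x$, consider the event $\mathcal E_{\mathbf x}=\{\phi:|\langle\phi,\mathbf x\rangle|\le2\}$. On a fixed support, this is an intersection of two half-spaces in $\mathbb R^K$. Sauer's lemma therefore gives $\Pi\le N^K(n+1)^{2K+2}$. With $n=\lceil CK\ln N\rceil$ and $C$ large, we can choose $G$ so that every $\mathcal E_{\mathbf x}$ has frequency within $1/8$ of its probability.

For (i), let $S$ be the support of $\mathbf x$. A binary row avoids $S$ exactly when it belongs to $\mathcal E_{3\cdot\mathbf 1_S}$. This event has probability at least $7/8$. So at least $3/4$ of the rows avoid $S$, and their measurements are small.

For (ii), assume that $\mathbf x\ne0$. Each row with a small measurement belongs to $\mathcal E_{\mathbf x}$, so $\mathbb P(\mathcal E_{\mathbf x})\ge5/8$. Apply the Kolmogorov–Rogozin inequality on the support of $\mathbf x$, with $X_l=\phi_lx_l$, $\tau=4$ and $\tau_l=\min\{|x_l|,1\}/2$. Here $1-\mathcal Q(X_l,\tau_l)=1/(8h)$, so
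$$\frac58\le4C\Big(\frac1{32h}\sum_l\min\{x_l^2,1\}\Big)^{-1/2}.$$
Rearranging proves (ii). ∎

**Proof of Lemma 6.** In each partition, assign every index to a uniformly random block, independently. Fix $S$ with $|S|=K$ and condition on the assignments of its indices. Each partition has at most $K/h\le J/16$ crowded blocks. Call $j\notin S$ *bad* if it lies in a crowded block in at least $r/2$ partitions. These events are conditionally independent, and each has probability at most $2^r16^{-r/2}=2^{-r}$.

The probability that some $S$ has at least $K$ bad indices is at most
$$\binom NK^2 2^{-rK}\le\big((eN/K)^2\,2^{-r}\big)^K<1 .$$
Fix partitions for which this does not happen, and let $W$ consist of $S$ and its bad indices. For a smaller support, use the set $W$ of any superset of size $K$. ∎

**Proof of Theorem 2.** Put $A_1=b\sqrt{C_1h/K}$, which is at least 1.

*Discarded coefficients.* Let $B$ be a quiet block and $K_B=\|\mathbf x_B\|_0$. By Lemma 5(ii), at most $C_1h\le b$ entries of $\mathbf x_B$ exceed 1 in magnitude, so Lemma 4(ii) applies. The Cauchy–Schwarz inequality gives $\nu\le\min\{K_B,\sqrt{C_1hK_B}\}$. From (2), which gives $b^2\ge K$ and $b\ge C_1h$, we obtain
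$$\Delta\le\frac{\nu b}K\le A_1\sqrt{\frac{K_B}K},\qquad \frac\nu b\le A_1,\qquad \frac\nu{\sqrt b}\le\sqrt{K_B}.$$
Thus each coefficient that receives a vote in $B$ has magnitude at most $9A_1$. These coefficients have total energy at most $(9\sqrt K+2A_1)^2K_B/K$.

Summing over the blocks of one partition gives energy at most $(9\sqrt K+2A_1)^2$. Each discarded coefficient is counted in at least $r/4$ partitions. Hence
$$\|\mathbf x_{T^c}\|_\infty\le9A_1,\qquad\|\mathbf x_{T^c}\|_2\le18\sqrt K+4A_1. \tag{6}$$

*Residual size.* Let $W$ be given by Lemma 6, and let $j\in T\setminus W$. Then $x_j=0$, and $j$ lies in an uncrowded block in more than $r/2$ partitions. These blocks are quiet by Lemma 5(i). Since $j$ has fewer than $r/4$ votes, Algorithm 1 retains it in more than $r/4$ of these blocks.

By Lemma 4(i) and $h\le b$, the uncrowded blocks of one partition retain at most $K/7$ zero coefficients in total. Therefore $|T\setminus W|\le4K/7$, and $|T|\le3K$.

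*Choice of $h$.* Since $b\le2C_1\max\{h,\sqrt K\}$, we have
$$9A_1\le C_2\max\{\sqrt h,\ h^{3/2}/\sqrt K\},\qquad C_2=18C_1^{3/2}.$$
For $C_2\le A\le K$, choose
$$h=\Big\lfloor\min\big\{(A/C_2)^2,\ (A/C_2)^{2/3}K^{1/3}\big\}\Big\rfloor .$$
Then $1\le h\le K$ and $9A_1\le A$, so (6) gives both error bounds. There are $rJ=O((K/h)\ln(eN/K))$ blocks, each with $O(K\ln N)$ measurements. Substituting for $h$ gives the bound on $M$. ∎

## Appendix D: Proofs of Theorems 3 and 4(ii)

**Proof of Theorem 3.** Suppose that $M<N/4$ and $M<K(K-2)/16$. Form $S$ by drawing $k=\lfloor K/2\rfloor$ uniform indices with replacement. A row with $\theta N$ nonzero entries is live with probability $(1-\theta)^k$, and
$$\theta(1-\theta)^k\le\frac1{k+1}\le\frac2K.$$
So for some $S$, the live rows contain at most $2NM/K$ nonzero entries in total. At least $3N/4$ columns then meet at most $8M/K$ live rows.

Fix at most $M$ columns that span all the others. More than $N/2$ indices $j$ lie outside this set and meet at most $8M/K$ live rows. For each such $j$, column $j$ is a linear combination of other columns. On the live rows in $\Omega_j$, at most $8M/K$ of these columns suffice.

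This gives a vector $\mathbf v$ with $v_j=A+1$ and $\|\mathbf v\|_0\le8M/K+1<K/2$, such that $\Phi\mathbf v$ vanishes on those rows. By Lemma 1, more than $N/2$ indices are retained on some signal, which is a contradiction. ∎

**Proof of Theorem 4(ii).** Let $\lambda=\ln(4M)$ and $A_0=K^2/(2600\lambda^2M)$. By (F1), we may assume that $A_0>1$, so $K>50$ and $N\ge2600M$. By (F2), we may then assume that $M\ge K$. By Lemma 1, it suffices to find one set $S$ that hides more than $N/2$ indices with witnesses satisfying $v_j\ge A_0$.

*Case 1: $p\ge6\lambda/K$.* Let $S$ consist of the first $\lfloor K/2\rfloor\ge K/3$ indices. Some row is live with probability at most $Me^{-2\lambda}\le1/M$. If no row is live, then $A_0\mathbf e_j$ is a witness for every $j$.

*Case 2: $p\le1/(4M)$.* Each column is zero with probability at least $3/4$. By Hoeffding's inequality, more than half of the columns are zero, except with probability $e^{-N/8}\le1/M$. For these columns, use $S=\emptyset$ and $A_0\mathbf e_j$.

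*Case 3: $1/(4M)<p<6\lambda/K$.* Take $S=\emptyset$, and put
$$\omega=\frac{36\lambda M}K,\qquad k=\Big\lfloor\frac K{4\omega}\Big\rfloor\ge\frac{K^2}{288\lambda M}.$$
Then $\omega\ge\max\{6Mp,36\lambda\}$ and $\omega p\le1/2$. Fix $j$. By (3), $|\Omega_j|\le\omega$ except with probability at most $e^{-2\lambda}$. Condition on such a column $j$.

For $i\in\Omega_j$, count the other columns $l$ with $\Omega_l\cap\Omega_j=\{i\}$. This count is binomial, with mean at least
$$(N-1)p(1-\omega p)\ge\frac{K^2}{16M}\ge\max\{2k,16\lambda\}.$$
By (3), it is at least $k$ except with probability at most $e^{-2\lambda}$. Select the first $k$ such columns for each $i\in\Omega_j$, and let $F$ be the set of selected columns. Then $|F|\le K/4$.

The selection depends only on column $j$ and the rows in $\Omega_j$. In every other row, the number of ones in the columns of $F$ is therefore conditionally binomial, with mean at most $1.5\lambda$. By (3), it exceeds $9\lambda$ with probability at most $e^{-2\lambda}$.

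If none of these failures occurs, set
$$\mathbf v=\frac1{9\lambda}\Big(k\,\mathbf e_j-\sum_{l\in F}\mathbf e_l\Big).$$
Then $\Phi\mathbf v$ vanishes on $\Omega_j$ and has magnitude at most 1 in all other rows. Also, $\|\mathbf v\|_0\le K/2$ and $v_j\ge K^2/(2592\lambda^2M)\ge A_0$.

The construction fails for a given $j$ with probability at most $3Me^{-2\lambda}=3/(16M)$. By Markov's inequality, it fails for at least half of the indices with probability at most $3/(8M)$. ∎
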